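\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\def\Proof{\par\noindent{\bf Proof: }}
\def\Done{\hfill\rule{0.5em}{0.5em}\par\medskip}
\def\Lolly{\multimap}
\def\Seq{\Rightarrow}
\def\Jd{\mathrel{\triangleright}}
\def\Osum{\mathbin{\frown}}
\def\Wt#1{\|#1\|}
\def\Gd#1{#1{\downarrow}}
\def\R#1{[\mathsf{#1}]}
\def\Rule#1#2#3{\dfrac{#2}{#3}\;\R{#1}}
\def\Logic#1#2{\mbox{\bf #1}_{\mathbf{#2}}}
\def\LLu{\Logic{{\L}L}{u}}
\def\LLi{\Logic{{\L}L}{i}}
\def\CLu{\Logic{CL}{u}}
\def\CLi{\Logic{CL}{i}}
\def\Lang{\mathcal{L}}
\def\GG{\mathcal{G}}
\def\II{\mathbb{I}}

\title{(Dual) Hoops Have a Cut-Free Calculus and an Undecidable Finitely Based Subvariety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
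\maketitle

\begin{abstract}
Hoops and coops are the algebraic models of intuitionistic versions of
propositional {\L}ukasiewicz logic and continuous logic. We give these logics a
cut-free hypersequent calculus with the subformula property, and show that
intuitionistic continuous logic is PSPACE-complete. We then exhibit a single
axiom schema, in nine variables and using only conjunction and implication,
whose addition makes either logic undecidable. The reason is that entailment
between identities of hoops encodes the existence of continuous maps between
polyhedra.
\end{abstract}

\section{Introduction}

(We use the dual notation of \cite{AO13} throughout. Truth is $0$, conjunction
is addition, and larger elements are logically stronger. All our logics are
propositional.)

In {\L}ukasiewicz logic, formulas take values in $[0,1]$ and conjunction is
addition truncated at $1$. Continuous logic \cite{BYP10} adds a connective that
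halves a truth value. Arthan and Oliva \cite{AO13} studied intuitionistic
versions of the two, called $\LLi$ and $\CLi$. The models of $\LLi$ are the
bounded hoops. The models of $\CLi$ are the bounded coops, in which every
equation $y = y \to x$ has a solution $x/2$. Their main theorem, whose proof was
found by Prover9, says that in a hoop this equation never has two solutions.

That such a basic law needed a machine points to a general difficulty. The axiom
that distinguishes these logics from affine logic may have to be applied to
formulas that do not occur in the goal, and the axiomatisation gives no hint of
which ones. Moreover, non-trivial coops are infinite, so a search for finite
counterexamples is of no use. Two questions arise. Is there a proof system that
works only with subformulas of the goal? And how much of the equational reasoning
about hoops and coops can be carried out by an algorithm? The study of the second
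question for coops was begun in \cite{AO12}.

We answer the first question positively. Theorem~\ref{thm:calculus} gives a
cut-free calculus with the subformula property for $\LLi$ and $\CLi$. It works
with or without falsehood, and with or without a lattice disjunction, so it also
covers the logic of bounded commutative GBL-algebras. Halving turns out to be
conservative, and $\CLi$ is PSPACE-complete (Theorem~\ref{thm:pspace}).

One might expect decidability to survive the addition of finitely many axioms.
The logic $\LLi$ is a common weakening of {\L}ukasiewicz logic and of
disjunction-free intuitionistic logic, and all finitely axiomatised extensions of
these two are decidable. This follows from Komori's classification
\cite{Komori81} in the first case and from local finiteness \cite{McKay68} in the
second. The expectation is false. We attach a formula $\chi_K$, built from
conjunction and implication, to each finite connected simplicial complex $K$ with
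a list of marked subcomplexes. For lists of equal length, the schema $\chi_K$
proves $\chi_L$ iff some continuous map from $L$ to $K$ respects the marks up to
a permutation (Theorem~\ref{thm:maps}). When $K$ is the surface of a tetrahedron,
the resulting logic is undecidable (Theorem~\ref{thm:undecidable}). Thus there
are finitely based varieties of hoops, and of coops, with undecidable equational
theories.

Section~\ref{sec:logics} presents the logics and the calculus.
Section~\ref{sec:semantics} develops the algebra that both results need.
Section~\ref{sec:proofs} proves completeness and decidability, and
Section~\ref{sec:undecidable} constructs the undecidable extension.
Section~\ref{sec:remarks} discusses related work.

\section{The Logics}\label{sec:logics}

The formulas of $\Lang_0$ are built from variables and the constant $0$ by
conjunction $A \otimes B$ and implication $A \Lolly B$. A \emph{language} $\Lang$
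is obtained from $\Lang_0$ by adding any selection of falsehood $1$, halving
$A/2$ and lattice disjunction $A \oplus B$. Halving binds most tightly and
implication least tightly. We abbreviate $(A \Lolly B) \Lolly B$ to $A \vee B$,
associating to the left. This abbreviation belongs to $\Lang_0$ and should not be
confused with $\oplus$.

The logic $\LLu$ of \cite{AO12} derives sequents $\Gamma \vdash A$ over $\Lang_0$,
where $\Gamma$ is a multiset. It has the usual multiplicative introduction and
elimination rules for $\otimes$ and $\Lolly$, the axioms $\Gamma, A \vdash A$, and
the schema
\[
\Gamma,\ A \otimes (A \Lolly B) \vdash B \otimes (B \Lolly A). \tag*{$\R{CWC}$}
\]
Adding $\Gamma, 1 \vdash A$ gives $\LLi$. The logics $\CLu$ and $\CLi$ extend
$\LLu$ and $\LLi$ respectively by
\[
\Gamma, A/2, A/2 \vdash A \quad \R{HLB}, \qquad\qquad
\Gamma, A/2 \Lolly A \vdash A/2 \quad \R{HUB}.
\]
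We call these \emph{the four logics}. None of them has $\oplus$, whose meaning
will be given algebraically.

Our calculus is a modification of the hypersequent calculus for classical
{\L}ukasiewicz logic due to Metcalfe, Olivetti and Gabbay \cite{MOG05}. It uses
one structural constant $\star$, which is not a formula. A \emph{component} is an
expression $\Gamma \Seq \Delta$, where $\Gamma$ and $\Delta$ are finite multisets
of formulas and copies of $\star$. A \emph{judgement} is an expression
$\Sigma \Jd G$, where $\Sigma$ is a finite set of formulas and $G$ is a finite set
of components. We write $\mid$ for the union of sets of components. Informally,
the judgement says that if all of $\Sigma$ is true, then in some component the
left side adds up to at least the right side.

The \emph{context} of $\Sigma \Jd G$ consists of $\Sigma$ and the formulas that are
members of left sides in $G$. In a rule whose conclusion has context $\Sigma'$,
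the \emph{guard} $\Gd{A}$ stands for the premiss
\[
\Sigma' \Jd (\Seq A) \mid (A \Seq \star, \star).
\]
The rules are shown in Figure~\ref{fig:rules}. Every formula in a premiss is a
subformula of a formula in the conclusion. Hence a derivation contains only
subformulas of its final judgement.

\begin{figure}[t]
\centering
\small
\fbox{$\begin{array}{c}
\\[-2mm]
\Rule{EW}{\Sigma \Jd G}{\Sigma \Jd G \mid \Gamma \Seq \Delta}
\qquad
\Rule{POS}{\Sigma \Jd G \mid (\Seq \star)}{\Sigma \Jd G}
\\[5mm]
\Rule{ID}{}{\Gamma, \Delta \Seq \Delta}
\qquad
\Rule{SPLIT}{\Gamma, \Gamma' \Seq \Delta, \Delta'}
  {\Gamma \Seq \Delta \mid \Gamma' \Seq \Delta'}
\qquad
\Rule{W}{\Gamma \Seq \Delta}{\Gamma, A \Seq \Delta}
\\[5mm]
\Rule{USE}{\Gamma, A \Seq \Delta}{\Gamma \Seq \Delta}\ (A \in \Sigma)
\qquad
\Rule{CAP}{\Gd{A} \qquad \Gamma \Seq \star, \Delta}{\Gamma \Seq A, \Delta}
\\[5mm]
\Rule{1L}{\Gamma, \star \Seq \Delta}{\Gamma, 1 \Seq \Delta}
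\quad
\Rule{0R}{\Gamma \Seq \Delta}{\Gamma \Seq 0, \Delta}
\quad
\Rule{{\Lolly}L}{\Gd{A} \qquad \Gamma, B \Seq A, \Delta}
  {\Gamma, A \Lolly B \Seq \Delta}
\\[5mm]
\Rule{{\Lolly}R}{\Gd{(A \Lolly B)} \qquad \Gamma \Seq \Delta \qquad
  \Gamma, A \Seq B, \Delta}{\Gamma \Seq A \Lolly B, \Delta}
\\[5mm]
\Rule{{\otimes}L}{\Gamma, A, B \Seq \Delta \qquad \Gamma, \star \Seq \Delta}
  {\Gamma, A \otimes B \Seq \Delta}
\qquad
\Rule{{\otimes}R}{\Gamma \Seq A, B, \Delta}{\Gamma \Seq A \otimes B, \Delta}
\\[5mm]
\Rule{HL}{\Gamma, A \Seq \Delta}{\Gamma, A/2, A/2 \Seq \Delta}
\qquad
\Rule{HR}{\Gamma \Seq A, \Delta}{\Gamma \Seq A/2, A/2, \Delta}
\\[5mm]
\Rule{{\oplus}L}{\Gamma, A \Seq \Delta \quad \Gamma, B \Seq \Delta \quad
  \Gamma, \star \Seq \Delta}{\Gamma, A \oplus B \Seq \Delta}
\quad
\Rule{{\oplus}R}{\Gamma \Seq A_i, \Delta}{\Gamma \Seq A_1 \oplus A_2, \Delta}
\\[4mm]
\end{array}$}
\caption{The Cut-Free Calculus. Below the first row, a common prefix
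``$\Sigma \Jd G \mid$'' is omitted from each conclusion and from each premiss that
is not a guard.}
\label{fig:rules}
\end{figure}

Here are two examples. If $A$ is in the context, then $\Gd{A}$ follows by
$\R{USE}$ and $\R{ID}$, and we call the guard \emph{immediate}. The core of
$\R{CWC}$ is the component $A, A \Lolly B \Seq B, B \Lolly A$. Rule
$\R{{\Lolly}R}$ reduces it to an instance of $\R{ID}$ and to
$A, A \Lolly B \Seq B$, which follows by $\R{{\Lolly}L}$ with an immediate guard.
To derive the remaining guard $\Gd{(B \Lolly A)}$, apply $\R{{\Lolly}R}$ again,
now with an immediate guard, and then $\R{USE}$ with $A$.

For $\R{HUB}$, rules $\R{{\Lolly}L}$ and $\R{HR}$ reduce $A/2 \Lolly A \Seq A/2$
to $A \Seq A$ and the guard
\[
\{A/2 \Lolly A\} \Jd (\Seq A/2) \mid (A/2 \Seq \star, \star).
\]
After $\R{USE}$ we are back at the original component. But the second component
has put $A/2$ into the context, so this time the guard is immediate.

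\section{Algebraic Semantics}\label{sec:semantics}

\begin{Definition}
A \emph{hoop} is a partially ordered commutative monoid $(M, 0, +, \ge)$ with
least element $0$ and an operation $\to$ such that
\[
x + y \ge z \ \mbox{ iff }\ x \ge y \to z,
\qquad\quad x + (x \to y) = y + (y \to x).
\]
It is \emph{bounded} if it has a greatest element $1$. It is a \emph{coop} if it
has an operation $x/2$ with $x/2 = x/2 \to x$.
\end{Definition}

We interpret $\otimes$ by $+$, $\Lolly$ by $\to$, and $\oplus$ by the greatest
lower bound $\sqcap$. An \emph{$\Lang$-algebra} is a hoop with the additional
operations that $\Lang$ requires. A \emph{full} algebra has all three. We often
write a formula for its value under a given assignment, and say that it
\emph{vanishes} if this value is $0$. An algebra \emph{satisfies} $A$ if $A$
vanishes under every assignment. We write $\Sigma \models A$ if, in every
$\Lang$-algebra, $A$ vanishes whenever all of $\Sigma$ does.

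Each of the four logics proves $\Gamma \vdash A$ iff the algebras for its language
satisfy $\bigotimes\Gamma \Lolly A$ \cite{AO13,AO12}. The same term model argument
shows that adding a schema $\vdash B$ gives the logic of the algebras that satisfy
$B$. Bounded hoops with $\sqcap$ are the order duals of bounded commutative
GBL-algebras.

An \emph{ideal} of a hoop is a downward closed submonoid. Congruences correspond
to ideals, with $x$ and $y$ identified when $x \to y$ and $y \to x$ lie in the
ideal \cite{BF00}. Such a congruence respects the additional operations. For
halving, this is because halves are unique in the quotient hoop \cite{AO13}. For
$\sqcap$, it follows from $(x \sqcap z) + (x \to y) \ge y \sqcap z$, which holds
because residuation makes $+$ distribute over $\sqcap$.

If $V$ is a linearly ordered abelian group and $u > 0$, then $[0,u]_V$ is a hoop
under $\min(x+y, u)$ and $x \to y = \max(y - x, 0)$. In it, $\vee$ is the minimum.
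We write $\II$ for the real interval $[0,1]$. The \emph{ordinal sum} $S \Osum F$
of two hoops is their disjoint union with the zeros identified. Both are
subhoops, and for $s \in S$ and $f \in F \setminus \{0\}$ we put
\[
s + f = f, \qquad s \to f = f, \qquad f \to s = 0.
\]
Then $S$ is an ideal, and the quotient by $S$ is isomorphic to $F$.

\begin{Definition}
A \emph{layered} $\Lang$-algebra is an $\Lang$-algebra whose underlying hoop is
given as $S \Osum F$, where $S$ is a non-trivial subhoop of some $[0,u]_V$. The
\emph{weight} $\Wt{a}$ of an element is $a \in V$ if $a \in S$, and is $\infty$
otherwise.
\end{Definition}

\begin{Lemma}\label{lem:quotient}
If $a \ne 0$ in an $\Lang$-algebra, then the algebra has a layered quotient in
which $0 < \Wt{a} < \infty$.
\end{Lemma}
\Proof
Factor by an ideal that is maximal among those omitting $a$. The image of $a$ is
non-zero and lies in every non-zero ideal, so the quotient is subdirectly
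irreducible. By the structure theorem of Blok and Ferreirim \cite{BF00}, such a
hoop is $S \Osum F$ with $S$ a non-trivial linearly ordered Wajsberg hoop. Every
linearly ordered Wajsberg hoop embeds in some $[0,u]_V$ \cite{BF00,CDM00}. As $S$
is a non-zero ideal, it contains $a$.
\Done

\begin{Lemma}\label{lem:weights}
In a layered algebra, weight is monotone and only $0$ has weight $0$. The
following hold for the operations that are present.
\begin{enumerate}
\item[(1)] If $\Wt{a}$ and $\Wt{b}$ are finite, then
$\Wt{a+b} = \min(\Wt{a} + \Wt{b}, u)$. Otherwise $\Wt{a+b} = \infty$.
\item[(2)] If $\Wt{a}$ is finite, then $\Wt{a \to b} = \max(\Wt{b} - \Wt{a}, 0)$.
Otherwise $\Wt{a \to b}$ is $0$ or $\infty$.
\item[(3)] $\Wt{a/2} + \Wt{a/2} = \Wt{a}$.
\item[(4)] $\Wt{1}$ is $u$ or $\infty$.
\item[(5)] If $\Wt{a \sqcap b}$ is finite, it equals $\min(\Wt{a}, \Wt{b}, u)$.
\end{enumerate}
In particular, $0 < \Wt{a \to b} < \infty$ implies $\Wt{a} < \Wt{b} \le u$.
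\end{Lemma}
\Proof
The first sentence and claims (1) and (2) restate the definitions, and the last
sentence follows from (2). For (3), $a = a/2 + a/2$ lies in $S$ iff $a/2$ does,
and in $[0,u]_V$ the equation $y = y \to a$ says that $2y = a$. For (4) and (5),
note that a greatest element of $S$ is a non-zero idempotent and so equals $u$.
This gives (4). In (5), if $a$ or $b$ is in $S$ then they are comparable. If
neither is, then $a \sqcap b$ lies above all of $S$, and so is its greatest
element.
\Done

Layered algebras are easy to construct. Let $V$ be divisible and let $F$ be an
$\Lang$-algebra. Then $[0,u]_V \Osum F$ is an $\Lang$-algebra, and its projection
to $F$ is a homomorphism. (Halves are taken within each summand. If non-zero
elements have meet $0$ in $F$, their meet in the sum is $u$.) We can \emph{lift}
an assignment in $F$ to the sum by choosing values in $[0,u]_V$ for the variables
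that vanish, and leaving the others alone. A formula then has finite weight iff
it vanishes in $F$.

We will also need identities that forbid a configuration in the upper summand of
a layered algebra. They are in the spirit of Jankov's formulas \cite{Jankov63}.

\begin{Definition}
A \emph{pattern} is a list $(H; Q_1, \ldots, Q_k)$ of $\Lang_0$-formulas with
$k \ge 1$. A hoop \emph{realises} it if under some assignment $H$ vanishes and no
$Q_i$ does. The \emph{axiom} of the pattern is
\[
\chi \;=\; H \otimes N_1 \otimes \cdots \otimes N_k \Lolly Z,
\qquad N_i = (Z \vee Q_i) \otimes (Q_i \Lolly Z),
\]
where $Z$ is a new variable.
\end{Definition}

\begin{Lemma}\label{lem:pattern}
Let $\chi$ be the axiom of a pattern.
\begin{enumerate}
\item[(1)] A hoop fails to satisfy $\chi$ iff it has a layered quotient
$S \Osum F$ in which $F$ realises the pattern.
\item[(2)] For any hoop $F$, the hoop $\II \Osum F$ satisfies $\chi$ iff $F$
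satisfies $\chi$ and does not realise the pattern.
\end{enumerate}
\end{Lemma}
\Proof
(1) Given a realisation in the subhoop $F$, let $Z$ be a non-zero element of $S$.
Then $H$ and all the $N_i$ vanish, so $\chi = Z \ne 0$. Thus $\chi$ fails in the
quotient, and hence in the original hoop.

Conversely, if $\chi$ fails, take a layered quotient with
$0 < \Wt{\chi} < \infty$. By Lemma~\ref{lem:weights}, $\Wt{H}$ and each
$\Wt{N_i}$ are less than $\Wt{Z}$, which is finite. If $Q_i$ were in $S$, we would
have $N_i = \min(Z, Q_i) + \max(Z - Q_i, 0) = Z$. So $H \in S$ and no $Q_i$ is in
$S$. Projecting to $F$ gives a realisation.

(2) The condition is necessary by (1) and because $F$ is a subhoop. Suppose that
$\II \Osum F$ fails $\chi$. By (1), it has a layered quotient $S \Osum F'$ that
fails $\chi$ and in which $F'$ realises the pattern. Every non-zero ideal of
$\II \Osum F$ contains $\II$. So if the quotient is proper, it is a quotient of
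$F$, and $F$ fails $\chi$. Otherwise $S \supseteq \II$. The equation
$z \to a = a$ has no solution in non-zero elements of $S$, so $S$ contains no
non-zero element of $F$. Hence $S = \II$, and $F \cong F'$ realises the pattern.
\Done

\section{Cut-Free Proofs and Counterexamples}\label{sec:proofs}

Fix an assignment in a layered algebra. Put $\Wt{\star} = u$, and let
$\Wt{\Gamma}$ be the sum of the weights of the members of $\Gamma$. This sum is
taken in $V \cup \{\infty\}$ and is \emph{not} truncated at $u$. A component
$\Gamma \Seq \Delta$ is \emph{false} if $\Wt{\Gamma} < \Wt{\Delta}$. The
assignment \emph{refutes} $\Sigma \Jd G$ if $\Sigma$ vanishes and every component
of $G$ is false. In that case every formula in the context has finite weight. A
judgement is \emph{valid} if it has no refutation in a layered $\Lang$-algebra.

\begin{Lemma}\label{lem:sound}
Every derivable judgement over $\Lang$ is valid. Moreover:
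\begin{enumerate}
\item[(1)] $\Sigma \Jd (\Seq A) \mid (A \Seq \star, \star)$ is valid iff
$\Sigma \models A$;
\item[(2)] for a multiset $\Gamma$ of formulas, $\Sigma \Jd \Gamma \Seq A$ is
valid iff $\Sigma \models \bigotimes\Gamma \Lolly A$.
\end{enumerate}
\end{Lemma}
\Proof
(1) The two components are both false iff $0 < \Wt{A} < \infty$. Now use
Lemma~\ref{lem:quotient}.

(2) Put $C = \bigotimes\Gamma$. If $C \ge A$, then
$\Wt{\Gamma} \ge \Wt{C} \ge \Wt{A}$. If $\Sigma$ vanishes and $C \Lolly A$ does
not, pass to a layered quotient in which $0 < \Wt{C \Lolly A} < \infty$. There
$\Wt{C} < \Wt{A} \le u$. So no truncation occurs in $C$, and
$\Wt{\Gamma} = \Wt{C} < \Wt{A}$.

For soundness, suppose that the conclusion of a rule is refuted in $S \Osum F$ and
that its guard $\Gd{A}$, if there is one, is valid. The context vanishes in the
quotient by $S$. By (1) so does $A$, that is, $\Wt{A} \le u$. We check that the
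same assignment refutes one of the other premisses.

An instance of $\R{ID}$ is never false. The claim is clear for $\R{EW}$,
$\R{POS}$, $\R{W}$, $\R{USE}$, $\R{CAP}$ and $\R{0R}$. For $\R{SPLIT}$, add two
strict inequalities whose left sides are finite. For $\R{{\Lolly}L}$, the guard
makes $\Wt{A}$ finite, so
\[
\Wt{\Gamma} + \Wt{B} \le \Wt{\Gamma} + \Wt{A \Lolly B} + \Wt{A}
< \Wt{\Delta} + \Wt{A}.
\]
For $\R{{\Lolly}R}$, the guard makes $\Wt{A \Lolly B}$ finite. If it is $0$, then
$\Gamma \Seq \Delta$ is false. Otherwise it is the difference of the finite
weights $\Wt{B}$ and $\Wt{A}$, and $\Gamma, A \Seq B, \Delta$ is false. In
$\R{1L}$, $\R{{\otimes}L}$ and $\R{{\oplus}L}$, the principal formula has finite
weight, and by Lemma~\ref{lem:weights} the premisses list its possible values. In
$\R{{\otimes}R}$ and $\R{{\oplus}R}$, passing to the premiss does not decrease the
right side. Finally, $\R{HL}$ and $\R{HR}$ change the weight of neither side.
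\Done

For completeness we build a refutation in two stages. The underivable guards
supply the upper summand, and linear algebra supplies the lower one.

\begin{Lemma}\label{lem:complete}
Every underivable judgement is refuted in a layered full algebra.
\end{Lemma}
\Proof
Fix a finite set $\Phi$ of formulas closed under subformulas, and consider only
components and judgements over $\Phi$. Let $\Sigma \Jd G$ be underivable. We use
induction on the number of formulas of $\Phi$ outside its context.

\smallskip\noindent\emph{Step 1: saturation.}
Call a set $\GG$ of components \emph{consistent} if $\Sigma \Jd G'$ is underivable
for every finite $G' \subseteq \GG$. By $\R{EW}$, $G$ is consistent. Extend it to a
maximal consistent set $\GG$. Let $\Sigma^*$ consist of $\Sigma$ and the formulas
on left sides in $\GG$, and put
\[
J_A \;=\; \bigl(\Sigma^* \Jd (\Seq A) \mid (A \Seq \star, \star)\bigr),
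\qquad
\Theta = \{A \in \Phi : J_A \mbox{ is derivable}\}.
\]
Immediate guards are derivable, so $\Sigma^* \subseteq \Theta$. We have the
following closure property for the rules other than $\R{EW}$.
\begin{quote}
$(*)$ Suppose that the displayed components of the conclusion are in $\GG$, and
that the formula in the guard, if any, is in $\Theta$. Then the displayed component
of some premiss other than the guard is in $\GG$.
\end{quote}
Suppose not, and let $C_1, \ldots, C_r$ be those components. By maximality and
$\R{EW}$, there is a finite $G' \subseteq \GG$ such that every
$\Sigma \Jd G' \mid C_j$ is derivable. Enlarge $G'$ so that it contains the
displayed components of the conclusion and $\Sigma \Jd G'$ has context $\Sigma^*$.
The rule now derives $\Sigma \Jd G'$, a contradiction.

In particular, $\GG$ contains $(\Seq \star)$, contains no instance of $\R{ID}$,
and is closed under adding two components, which may be equal.

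\smallskip\noindent\emph{Step 2: the upper summand.}
If $A \in \Phi \setminus \Theta$, then $J_A$ is underivable. Its context
$\Sigma^* \cup \{A\}$ strictly contains that of $\Sigma \Jd G$. By induction, there
is an assignment in a full algebra under which $\Sigma^*$ vanishes and $A$ does
not. Let $F$ be the product of these algebras, with the product assignment. (It is
trivial if $\Theta = \Phi$.) By Lemma~\ref{lem:sound}, $\Sigma^* \models A$ for
every $A \in \Theta$. So the formulas of $\Phi$ that vanish in $F$ are exactly
those in $\Theta$.

\smallskip\noindent\emph{Step 3: the lower summand.}
Let $V$ be the rational vector space with basis consisting of $u$ and a vector
$x_P$ for each variable $P \in \Theta$. Call a component \emph{basic} if it
contains only such variables and $\star$. Its \emph{vector} is its right side minus
its left side, reading $P$ as $x_P$ and $\star$ as $u$. Let $U$ consist of the
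vectors of the basic components in $\GG$, together with all $x_P$ and all
$u - x_P$. Note that $u \in U$.

We claim that no non-empty sum of members of $U$, with repetitions allowed, is
zero. This is clear if only the $x_P$ and $u - x_P$ occur. Otherwise, add up the
components involved to get one basic component $\Gamma \Seq \Delta$ in $\GG$. Let
$b_P$ be the number of additional summands $u - x_P$. If the sum is zero, then the
multiplicity of $P$ in $\Delta$ exceeds that in $\Gamma$ by at most $b_P$, and the
multiplicity of $\star$ in $\Gamma$ exceeds that in $\Delta$ by $\sum_P b_P$.
Replace each surplus variable in $\Delta$ by $\star$. By $(*)$ for $\R{CAP}$, the
result is in $\GG$. But it is an instance of $\R{ID}$. This proves the claim.

So $U$ generates a pointed convex cone. By Zorn's lemma, $V$ has a linear
vector space order in which every member of $U$ is positive. Lift the assignment
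from $F$ to $[0,u]_V \Osum F$ by giving $P \in \Theta$ the value $x_P$. A formula
of $\Phi$ now has finite weight iff it is in $\Theta$.

\smallskip\noindent\emph{Step 4: every component in $\GG$ is false.}
Left sides have finite weight, since $\Sigma^* \subseteq \Theta$. So a component
with a formula outside $\Theta$ on the right is false. Basic components are false
by the choice of order. For the rest, list $\Phi$ with subformulas first, and let
$X$ be the last formula in this list that is a member of the component and is not
a variable. We use induction on the position of $X$, and then on its number of
occurrences. We may assume $X \in \Theta$, so that $\R{CAP}$ is available for $X$.
Every component obtained from $(*)$ below is false by the induction hypothesis.
\begin{itemize}
\item If $X = 0$, use $\R{W}$ or $\R{0R}$. If $X = 1$, then $\Wt{X} = u$, and we
use $\R{1L}$ or $\R{CAP}$.
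\item Let $X = A \otimes B$, so that $\Wt{X} = \min(\Wt{A} + \Wt{B}, u)$. If $X$
is on the left, then replacing it by one of $A, B$ (together) or $\star$ gives a
false component. If it is on the right, both replacements do. Either way the
original component is false. The case $X = A \oplus B$ is the same, with the three
replacements $A$, $B$ and $\star$.
\item Let $X = A \Lolly B$, and let the component be $\Gamma, X \Seq \Delta$. By
$\R{W}$, $\Gamma \Seq \Delta$ is false, which suffices if $\Wt{X} = 0$. Otherwise
$A \in \Theta$ and $\Wt{X} = \Wt{B} - \Wt{A}$. By $\R{{\Lolly}L}$,
$\Gamma, B \Seq A, \Delta$ is false, and we cancel $\Wt{A}$.
\item Let $X = A \Lolly B$, and let the component be $\Gamma \Seq X, \Delta$. By
$\R{{\Lolly}R}$, either $\Gamma \Seq \Delta$ or $\Gamma, A \Seq B, \Delta$ is
false. The first case suffices at once. In the second, $\Wt{A}$ is finite, and we
use $\Wt{X} \ge \Wt{B} - \Wt{A}$.
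\item If $X = A/2$, add the component to itself, and then remove all occurrences
of $X$ in pairs by $\R{HL}$ and $\R{HR}$. The result is in $\GG$, and the
induction hypothesis applies to it. The weights of both sides have doubled, so the
original component is false.
\end{itemize}

\noindent\emph{Step 5: making $\Sigma$ vanish.}
Let $c = \sum_{A \in \Sigma} \Wt{A}$, an element of $V$. By $(*)$ for $\R{USE}$ and
Step~4,
\[
\Wt{\Gamma} + nc < \Wt{\Delta}
\qquad \mbox{for all $(\Gamma \Seq \Delta) \in \GG$ and $n \in \mathbb{N}$.}
\]
Let $V_0$ be the convex subspace $\{y : -nc \le y \le nc \mbox{ for some } n\}$.
The component $(\Seq \star)$ shows that $u \notin V_0$. The quotient map
$V \to V/V_0$ and the identity on $F$ induce a homomorphism of full algebras onto
$[0,u]_{V/V_0} \Osum F$. There $\Sigma$ vanishes, and the displayed inequalities
show that every component of $G$ remains false.
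\Done

\begin{Theorem}\label{thm:calculus}
For every language $\Lang$, a judgement over $\Lang$ is derivable iff it is valid.
In particular, each of the four logics proves a sequent $\Gamma \vdash A$ of its
language iff $\emptyset \Jd \Gamma \Seq A$ is derivable. The cut rule
\[
\frac{\Sigma \Jd G \mid \Gamma, A \Seq \Delta \qquad
      \Sigma \Jd G \mid \Gamma' \Seq A, \Delta'}
     {\Sigma \Jd G \mid \Gamma, \Gamma' \Seq \Delta, \Delta'}
\]
is admissible.
\end{Theorem}
\Proof
A full algebra has an $\Lang$-algebra as a reduct, so the first two claims follow
from Lemmas~\ref{lem:sound} and~\ref{lem:complete}. Cut preserves validity: if
neither displayed premiss component is false, then
$\Wt{\Gamma} + \Wt{\Gamma'} \ge \Wt{\Gamma} + \Wt{A} + \Wt{\Delta'} \ge
\Wt{\Delta} + \Wt{\Delta'}$.
\Done

Derivability does not depend on the language in which a judgement is considered.
So we have:

\begin{Corollary}\label{cor:conservative}
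For finite $\Sigma$, the relation $\Sigma \models A$ is the same in all languages
containing $\Sigma$ and $A$. In particular, $\CLi$ is conservative over $\LLi$.
\end{Corollary}

The two-stage construction also gives a decision procedure.

\begin{Theorem}\label{thm:pspace}
In every language, the relation $\Sigma \models A$ for finite $\Sigma$ is
PSPACE-complete, even for $\Sigma = \emptyset$. In particular, provability in
$\CLi$ is PSPACE-complete.
\end{Theorem}
\Proof
Let $\Phi$ be the set of subformulas of the input. Call $\Theta \subseteq \Phi$
\emph{closed} if it contains every $B \in \Phi$ with $\Theta \models B$. Suppose
that $\Theta$ is closed and that its variables are given weights in $[0,1]$. Give
the formulas outside $\Theta$ weight $\infty$. The equations of
Lemma~\ref{lem:weights}, with $u = 1$, then determine a finite weight for each
formula in $\Theta$. We claim that $\Sigma \not\models A$ iff, for some closed
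$\Theta \supseteq \Sigma \cup \{A\}$, this can be done so that $\Sigma$ gets weight
$0$ and $A$ gets positive weight.

Given such data, closedness provides a finite product $F$ of $\Lang$-algebras in
which the vanishing formulas of $\Phi$ are exactly those in $\Theta$. Lifting to
$\II \Osum F$ shows that $\Sigma \not\models A$. Conversely, if
$\Sigma \not\models A$, take a layered algebra in which $\Sigma$ vanishes and
$0 < \Wt{A} < \infty$. The set $\Theta$ of formulas of finite weight is closed, as
one sees in the quotient by $S$. Record which alternative is taken in each maximum
and minimum. The requirements on $u$ and the finite weights then form a finite
system of homogeneous linear equations and weak or strict inequalities with integer
coefficients. It is solvable in $V$, hence in $\mathbb{Q}$ by Fourier--Motzkin
elimination, and we can scale $u$ to $1$. This proves the claim.

To decide $\Sigma \models A$, accept if $A \in \Sigma$. Otherwise run through all
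$\Theta \supseteq \Sigma \cup \{A\}$, test closedness recursively, and solve the
linear system for each choice of alternatives. The set of assumptions grows
strictly at each recursive call, so the depth is at most $|\Phi|$. Each level
uses polynomial space.

For hardness, we recall why a hoop generated by finitely many idempotents is
idempotent. Use induction on the number of non-zero generators. By
Lemma~\ref{lem:quotient}, it suffices to consider a layered quotient $S \Osum F$.
Some generator lies in $S \setminus \{0\}$, and every such generator equals $u$.
So $S = \{0, u\}$, while $F$, being the quotient by $S$, has fewer non-zero
generators.

Idempotent hoops are the models of the conjunction-implication fragment of
intuitionistic logic. Let $A$ be an implicational formula, and let $H$ be the
conjunction of the formulas $P \Lolly P \otimes P$ for $P$ occurring in $A$. Then
$A$ is intuitionistically provable iff no hoop realises $(H; A)$. By
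Lemma~\ref{lem:pattern}, this holds iff every hoop satisfies the axiom of this
pattern. Intuitionistic implicational logic is PSPACE-hard \cite{Statman79}, and
Corollary~\ref{cor:conservative} transfers the result to every language.
\Done

\section{An Undecidable Extension}\label{sec:undecidable}

All simplicial complexes below are finite. The polyhedron $|K|$ consists of the
non-negative real vectors, indexed by the vertices of $K$, whose sum is $1$ and
whose support is a face. A subcomplex is \emph{induced} if it contains every face
of $K$ on its vertices. We use standard facts about polyhedra, for which see
\cite{Hatcher02}.

\begin{Definition}
A \emph{$k$-marked complex}, for $k \ge 1$, is a connected complex $K$ with a list
$K_1, \ldots, K_k$ of non-empty induced subcomplexes. For $k$-marked complexes $L$
and $K$, we write $L \preceq K$ if there are a continuous map $f : |L| \to |K|$ and
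a permutation $\pi$ such that $f(|L_{\pi(i)}|) \subseteq |K_i|$ for all $i$.
\end{Definition}

Take a variable $P_v$ for each vertex $v$ of $K$ and a variable $Q_i$ for each
mark, and put $E = \bigotimes_v P_v$. Let $H_K$ be the conjunction of the following
formulas:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\R{k_1} & E \Lolly E \otimes E, \quad (P_v \vee E) \Lolly P_v
  & \mbox{for all } v, \\[1mm]
\R{k_2} & \bigvee_{v \in \sigma} P_v
  & \mbox{for non-empty non-faces } \sigma, \\[1mm]
\R{k_3} & E \Lolly Q_i, \quad Q_i \vee E & \mbox{for all } i, \\[1mm]
\R{k_4} & Q_j \vee Q_i & \mbox{for } i \ne j, \\[1mm]
\R{k_5} & P_v \vee Q_i & \mbox{for } v \notin K_i.
\end{array}
\]
In $\R{k_2}$ the disjuncts are taken in any fixed order. Let $\chi_K$ be the axiom
of the pattern $(H_K; Q_1, \ldots, Q_k)$. We say that a hoop \emph{realises $K$} if
it realises this pattern, and write $p_v$, $q_i$ and $e$ for the values in a
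realisation. Note that $a \vee b = 0$ iff $a \to b = b$.

Intuitively, the $p_v$ are the coordinates of a map into $|K|$. Each $q_i$ lives in
a lower layer, where it singles out a closed part of the domain, and $\R{k_5}$ says
that this part is sent into $|K_i|$.

\begin{Lemma}\label{lem:push}
If $L \preceq K$, then every hoop that realises $L$ realises $K$.
\end{Lemma}
\Proof
Take a realisation of $L$. By $\R{k_1}$, $e$ is idempotent, so the elements below
$e$ form a bounded hoop. Also by $\R{k_1}$, each $p_v$ is fixed by the double
negation $x \mapsto (x \to e) \to e$. Double negation is an endomorphism of any
bounded hoop \cite{AO14}. Its fixed points therefore form a subhoop $B$, which is
bounded and involutive, that is, an MV-algebra \cite{BF00}. Thus $B$ is a lattice,
and a subdirect product of chains $[0,u]_V$ in which $e$ becomes $u$ \cite{CDM00}.
In each of these chains, $\R{k_2}$ says that $\{v : p_v > 0\}$ is a face.

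We will replace the $p_v$ by other elements of $B$ with sum $e$, keeping the $q_i$.
This preserves $\R{k_1}$, $\R{k_3}$ and $\R{k_4}$. For $\R{k_5}$, observe that
\[
D_i = \{a : a \to q_i = q_i\}
\]
is an ideal. Indeed $(a + b) \to q_i = a \to (b \to q_i)$, and $a' \le a$ implies
$a \to q_i \le a' \to q_i \le q_i$.

First, let $\varphi : L \to K$ be a simplicial map with
$\varphi(L_i) \subseteq K_i$ for all $i$. Put
$p'_w = \sum_{\varphi(v) = w} p_v$. These elements have sum $e$. In each chain the
support of $p'$ is the image of the support of $p$, and so is a face. If
$w \notin K_i$, then every summand of $p'_w$ is in $D_i$. So we have realised $K$.

Second, let $L'$ be the barycentric subdivision of $L$, marked by the subdivisions
of the $L_i$. Its vertices are the non-empty faces $\sigma$ of $L$, and its faces
are the nested families of these. Let $n$ be the number of vertices of $L$. Using
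the lattice operations of $B$, with an empty supremum read as $0$, put
\[
d_\sigma = \Bigl(\sup_{v \notin \sigma} p_v\Bigr) \to
           \Bigl(\inf_{v \in \sigma} p_v\Bigr),
\qquad p'_\sigma = n\, d_\sigma .
\]
In one of the chains, let $t_1 > \cdots > t_r$ be the positive values of the $p_v$,
and put $t_{r+1} = 0$. Then $d_\sigma = t_j - t_{j+1}$ if
$\sigma = \{v : p_v \ge t_j\}$, and $d_\sigma = 0$ if $\sigma$ is none of these
sets. These sets are nested faces, which gives $\R{k_2}$. Also
$\sum_\sigma d_\sigma = t_1$, so $\sum_\sigma p'_\sigma = n t_1 \ge \sum_v p_v = e$,
all sums being taken in the hoop. Finally, if $\sigma$ is not a face of $L_i$, it
contains a vertex $v \notin L_i$, and $p'_\sigma \le n p_v \in D_i$. So we have
realised $L'$.

Now suppose that $L \preceq K$ via $f$ and $\pi$. By renumbering the marks of $L$
and the $q_i$, we may assume that $\pi$ is the identity. The simplicial
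approximation theorem gives a simplicial map $\varphi$ from an iterated barycentric
subdivision of $L$ to $K$ such that $\varphi(x)$ lies in the smallest closed
simplex containing $f(x)$. Hence $\varphi$ respects the marks. Apply the second
construction repeatedly, and then the first.
\Done

For the converse we need an algebra that realises $L$ and as little else as
possible. We build it from continuous functions.

\begin{Lemma}\label{lem:model}
For each $k$-marked complex $L$ there is a bounded coop $M_L$ that does not satisfy
$\chi_L$, but satisfies $\chi_K$ for every $k$-marked $K$ with $L \not\preceq K$.
\end{Lemma}
\Proof
Let $C$ and $C_i$ be the bounded coops of continuous functions from $|L|$ and from
$|L_i|$ to $\II$, with pointwise operations. Let $\rho_i : \II \Osum C_i \to C_i$ be
the projection. Put
\[
F = \Bigl\{ (g, a_1, \ldots, a_k) \in C \times \prod_{i=1}^k (\II \Osum C_i) \;:\;
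\rho_i(a_i) = g{\restriction}|L_i| \mbox{ for all } i \Bigr\}.
\]
This is a bounded coop, and so is $M_L = \II \Osum F$. We call $g$ the
\emph{function} of the element $(g, a_1, \ldots, a_k)$, and $a_i$ its $i$-th
\emph{coordinate}. The elements with function $0$ form a copy of $\II^k$.

\smallskip\noindent(1) \emph{$F$ realises $L$.}
Embed $C$ in $F$ by taking $a_i = g{\restriction}|L_i| \in C_i$. Let $p_v$ be the
image of the function $x \mapsto x_v$. Then $e = 1$, and $\R{k_1}$ and $\R{k_2}$
hold. Let $q_i$ have function $0$, the top of $\II$ as its $i$-th coordinate, and
$0$ as its other coordinates. Then $\R{k_4}$ is clear. Condition $\R{k_3}$ holds
because $L_i$ is non-empty, so that the $i$-th coordinate of $e$ is a non-zero
element of $C_i$. Condition $\R{k_5}$ holds because the $i$-th coordinate of $p_v$
is $0$ when $v \notin L_i$. By Lemma~\ref{lem:pattern}, $M_L$ does not satisfy
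$\chi_L$.

\smallskip\noindent(2) \emph{$F$ satisfies every $\chi_K$.}
In any power of $\II$,
\[
q \le e \ \mbox{ and }\ q \to e = e \quad\mbox{imply}\quad q = 0. \tag{$\dagger$}
\]
So, by $\R{k_3}$, no subhoop of a power of $\II$ realises $K$. By
Lemma~\ref{lem:pattern}(2) applied to the trivial hoop, $\II$ satisfies $\chi_K$.
Hence so do $C$ and the $C_i$. By the same lemma, so does each $\II \Osum C_i$, and
therefore so does $F$.

\smallskip\noindent(3) \emph{If $F$ realises $K$, then $L \preceq K$.}
Take a realisation. By $(\dagger)$ in $C$, each $q_i$ has function $0$, and so is a
non-zero element of $\II^k$. Choose $\pi(i)$ such that coordinate $\pi(i)$ of $q_i$
is non-zero. By $\R{k_4}$, the $q_i$ have disjoint supports. Hence $\pi$ is
injective, and so is a permutation.

The function of $e$ is idempotent, so it takes only the values $0$ and $1$. It is
constant because $|L|$ is connected. If it were $0$, then $(\dagger)$ in $\II^k$
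would give $q_i = 0$. So it is $1$.

Let $g_v$ be the function of $p_v$. We have shown that the real sum
$s(x) = \sum_v g_v(x)$ is at least $1$ everywhere. By $\R{k_2}$, the set
$\{v : g_v(x) > 0\}$ is always a face of $K$. So $f(x)_v = g_v(x)/s(x)$ defines a
continuous map $f : |L| \to |K|$.

Finally, let $v \notin K_i$, and let $a$ and $t$ be the coordinates of $p_v$ and
$q_i$ at $\pi(i)$. Then $t \in \II \setminus \{0\}$, and $a \to t = t$ by $\R{k_5}$.
In $\II \Osum C_{\pi(i)}$ this forces $a = 0$. So $g_v$ vanishes on $|L_{\pi(i)}|$.
As $K_i$ is induced, it follows that $f(|L_{\pi(i)}|) \subseteq |K_i|$.

\smallskip
By (2), (3) and Lemma~\ref{lem:pattern}(2), $M_L$ satisfies $\chi_K$ whenever
$L \not\preceq K$.
\Done

\begin{Theorem}\label{thm:maps}
Let $K$ and $L$ be $k$-marked complexes. In any one of the four logics extended by
the schema $\chi_K$, the formula $\chi_L$ is provable iff $L \preceq K$.
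\end{Theorem}
\Proof
Suppose that $L \preceq K$. A hoop that fails $\chi_L$ has a layered quotient
$S \Osum F$ in which $F$ realises $L$. By Lemma~\ref{lem:push}, $F$ realises $K$,
so the hoop fails $\chi_K$ by Lemma~\ref{lem:pattern}. Thus $\chi_L$ is provable
from the schema $\chi_K$ in $\LLu$, the weakest of the four logics. If
$L \not\preceq K$, the bounded coop $M_L$ shows that it is not provable from that
schema in $\CLi$, the strongest.
\Done

It remains to choose the marks. Let $K$ be a connected complex with vertices
$1, \ldots, k$, where $k \ge 2$. Its \emph{standard marks} are the subcomplexes
$K_i$ induced on all the vertices other than $i$.

\begin{Lemma}\label{lem:retract}
Let $K$ be an induced subcomplex of a connected complex $L$, and give both the
standard marks of $K$. Then $L \preceq K$ iff $|K|$ is a retract of $|L|$.
\end{Lemma}
\Proof
A retraction respects the marks. Conversely, let $f$ and $\pi$ witness
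$L \preceq K$, and define $g$ by $g(x)_{\pi(i)} = f(x)_i$. This is a continuous map
from $|L|$ to $|\pi K|$, where $\pi K$ is $K$ with its vertices permuted. For
$x \in |K|$, if $x_j = 0$ then $g(x)_j = 0$. So $g$ maps each closed simplex of
$|K|$ into itself.

A continuous self-map of a simplex that sends each face into itself is surjective.
This is a standard form of Brouwer's theorem. Hence $K \subseteq \pi K$, and
$K = \pi K$ by counting faces. Thus $g$ maps $|L|$ to $|K|$, and its restriction to
$|K|$ is homotopic to the identity along straight lines. By the homotopy extension
property, the identity of $|K|$ also extends to a map $|L| \to |K|$.
\Done

Let $T$ be the surface of a tetrahedron, with its standard marks. Its only non-face
is the set of all four vertices. So $\R{k_2}$ is the single formula
$P_1 \vee P_2 \vee P_3 \vee P_4$, and $\R{k_5}$ consists of the four formulas
$P_i \vee Q_i$. The $\Lang_0$-formula $\chi_T$ has the nine variables
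$P_1, \ldots, P_4$, $Q_1, \ldots, Q_4$ and $Z$.

\begin{Theorem}\label{thm:undecidable}
Each of $\LLu$, $\LLi$, $\CLu$ and $\CLi$ becomes undecidable when the schema
$\chi_T$ is added. Thus the single identity $\chi_T = 0$ defines a variety of hoops,
and a variety of coops, with an undecidable equational theory.
\end{Theorem}
\Proof
We use a theorem of \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'{\i}nek and
Wagner \cite[Theorem~1.1]{CKMVW14}, in the case of the fixed target $S^2$. It says
that no algorithm decides, given complexes $A \subseteq X$ and a simplicial map $h$
from $A$ to a fixed triangulated $2$-sphere, whether $h$ extends to a continuous map
on $|X|$. We may take the sphere to be $T$, since subdividing and composing with a
fixed simplicial homotopy equivalence does not change the answer.

Glue $X$ along $A$ to the simplicial mapping cylinder of $h$. This gives a complex
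$L$, computable from the input, in which $T$ is an induced subcomplex. If $h$
extends, then the extension and the projection of the cylinder together retract
$|L|$ onto $|T|$. Conversely, a retraction restricts on $|A|$ to a map homotopic to
$h$, so $h$ extends by the homotopy extension property. We may discard the
connected components of $L$ that do not contain $T$, since they can be mapped to a
point.

Give $L$ the standard marks of $T$. By Lemma~\ref{lem:retract} and
Theorem~\ref{thm:maps}, $h$ extends iff $\chi_L$ is provable from the schema
$\chi_T$.
\Done

We need \cite{CKMVW14} only to obtain such a small axiom. One can instead use the
Novikov--Boone theorem to choose a connected complex $K$ whose fundamental group has
an unsolvable word problem. Attach a disc along an edge loop, triangulated so that
$K$ remains induced. The result retracts onto $|K|$ iff the loop is null-homotopic.
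So this $\chi_K$ also gives undecidable logics.

\section{Final Remarks}\label{sec:remarks}

Both parts of this paper rest on the structure theorem of Blok and Ferreirim
\cite{BF00}, who used it to prove that the universal Horn theory of hoops is
decidable. Bova and Montagna \cite{BM09} showed that consequence for commutative
GBL-algebras is PSPACE-complete. Our countermodels, built by alternating products
and ordinal sums, are of the same kind as theirs. Closely related are the poset
products of Jipsen and Montagna \cite{JM10} and the Kripke semantics of
Lewis-Smith, Oliva and Robinson \cite{LOR21}.

The reading of components as untruncated sums, the rule $\R{SPLIT}$ and the shape of
the logical rules come from \cite{MOG05}. What we have added are the guards and the
separation of $\star$ from falsehood. The second component of a guard plays the part
of the diagonal formula in sequent calculi for provability logic \cite{SV82}. Arthan
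and Oliva \cite{AO18} gave a strongly normalising term calculus for the logic of
hoops, whose rule for restricted contraction introduces formulas that need not
occur in the conclusion. Bova and Montagna \cite{BM08} gave a relational
hypersequent calculus for H\'ajek's basic logic, which is prelinear. Geoffroy
\cite{Geoffroy25} has cut-free systems for a different approach to intuitionistic
continuous logic. We know of no earlier calculus with the subformula property for
$\LLi$ or $\CLi$. Our proof that cut is admissible is semantic, and we have not
given a system of cut reductions.

With a lattice disjunction in the language, undecidable finitely axiomatised
extensions are known already over intuitionistic logic, by work of Shehtman
\cite{Shehtman78}. The point of Theorem~\ref{thm:undecidable} is that conjunction
and implication suffice. Topology has been used before in neighbouring problems:
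by Glass and Madden \cite{GM84} for the isomorphism problem of finitely presented
lattice-ordered abelian groups, and by Marra and Spada \cite{MS13} for unification
in {\L}ukasiewicz logic. Identities of MV-algebras, however, are checked one point
at a time, and cannot see how the points fit together. The extra layers in $M_L$ are
what allow an identity to do so. Our algebras are not prelinear, and we leave open
whether a finitely based variety of prelinear hoops can be undecidable.

\begin{thebibliography}{99}

\bibitem{AO13}
R.~Arthan and P.~Oliva. (Dual) hoops have unique halving. arXiv:1203.0436, 2012.

\bibitem{AO12}
R.~Arthan and P.~Oliva. Hoops, coops and the algebraic semantics of continuous
logic. arXiv:1212.2887, 2012.

\bibitem{AO14}
R.~Arthan and P.~Oliva. On pocrims and hoops. arXiv:1404.0816, 2014.

\bibitem{AO18}
R.~Arthan and P.~Oliva. A Curry-Howard correspondence for the minimal fragment of
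{\L}ukasiewicz logic. arXiv:1809.04492, 2018.

\bibitem{BYP10}
I.~Ben Yaacov and A.~P. Pedersen. A proof of completeness for continuous
first-order logic. \emph{J. Symb. Log.}, 75:168--190, 2010.

\bibitem{BF00}
W.~J. Blok and I.~M.~A. Ferreirim. On the structure of hoops.
\emph{Algebra Universalis}, 43:233--257, 2000.

\bibitem{BM08}
S.~Bova and F.~Montagna. Proof search in H\'ajek's basic logic.
\emph{ACM Trans. Comput. Log.}, 9(3), 2008.

\bibitem{BM09}
S.~Bova and F.~Montagna. The consequence relation in the logic of commutative
GBL-algebras is PSPACE-complete. \emph{Theoret. Comput. Sci.}, 410:1143--1158, 2009.

\bibitem{CKMVW14}
M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'{\i}nek and U.~Wagner.
Extendability of continuous maps is undecidable. \emph{Discrete Comput. Geom.},
51:24--66, 2014.

\bibitem{CDM00}
R.~Cignoli, I.~M.~L. D'Ottaviano and D.~Mundici. \emph{Algebraic Foundations of
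Many-Valued Reasoning}. Kluwer, 2000.

\bibitem{Geoffroy25}
G.~Geoffroy. Cut-free deductive system for continuous intuitionistic logic.
arXiv:2510.26849, 2025.

\bibitem{GM84}
A.~M.~W. Glass and J.~J. Madden. The word problem versus the isomorphism problem.
\emph{J. London Math. Soc. (2)}, 30:53--61, 1984.

\bibitem{Hatcher02}
A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{Jankov63}
V.~A. Jankov. The relationship between deducibility in the intuitionistic
propositional calculus and finite implicational structures.
\emph{Soviet Math. Dokl.}, 4:1203--1204, 1963.

\bibitem{JM10}
P.~Jipsen and F.~Montagna. Embedding theorems for classes of GBL-algebras.
\emph{J. Pure Appl. Algebra}, 214:1559--1575, 2010.

\bibitem{Komori81}
Y.~Komori. Super-{\L}ukasiewicz propositional logics. \emph{Nagoya Math. J.},
84:119--133, 1981.

\bibitem{LOR21}
A.~Lewis-Smith, P.~Oliva and E.~Robinson. Kripke semantics for intuitionistic
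{\L}ukasiewicz logic. \emph{Studia Logica}, 109:313--339, 2021.

\bibitem{MS13}
V.~Marra and L.~Spada. Duality, projectivity, and unification in {\L}ukasiewicz
logic and MV-algebras. \emph{Ann. Pure Appl. Logic}, 164:192--210, 2013.

\bibitem{McKay68}
C.~G. McKay. The decidability of certain intermediate propositional logics.
\emph{J. Symb. Log.}, 33:258--264, 1968.

\bibitem{MOG05}
G.~Metcalfe, N.~Olivetti and D.~Gabbay. Sequent and hypersequent calculi for
abelian and {\L}ukasiewicz logics. \emph{ACM Trans. Comput. Log.}, 6:578--613, 2005.

\bibitem{SV82}
G.~Sambin and S.~Valentini. The modal logic of provability. The sequential approach.
\emph{J. Philos. Logic}, 11:311--342, 1982.

\bibitem{Shehtman78}
V.~B. Shehtman. An undecidable superintuitionistic propositional calculus.
\emph{Soviet Math. Dokl.}, 19:656--660, 1978.

\bibitem{Statman79}
R.~Statman. Intuitionistic propositional logic is polynomial-space complete.
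\emph{Theoret. Comput. Sci.}, 9:67--72, 1979.

\end{thebibliography}

\end{document}
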